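# Does more robustness mean more shrinkage? A price of anarchy for distributionally robust linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wasserstein distributionally robust optimization (DRO), the radius of the ambiguity set is commonly read as a regularization strength. This paper asks whether it behaves like one: does a larger radius give a regression estimate with a smaller norm? For square loss, the answer is yes at Wasserstein order $p=2$ and no at every order $p>2$, including adversarial training. We determine the size of the failure, for arbitrary data, dimension and norm. We show that (i) the norm can grow by at most the sharp factor $4/3$, which $n$ samples approach at rate $n^{-(p-2)/(3p-2)}$; (ii) the sharp factor is $2$ for nested balls of different orders; and (iii) the training error can drop by at most the sharp factor $n$. The constant $4/3$ is the price of anarchy of selfish routing with linear latencies. For a general convex loss, we prove that the growth of the norm is bounded by the price of anarchy of the derivative of the loss, and that this is sharp under a growth condition.

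## 1 Introduction

Distributionally robust optimization (DRO) fits a model against the least favorable distribution near the data. Given samples $(x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\mathbb R$ and a loss $\ell$, Wasserstein DRO linear regression minimizes the *robust risk*

$$
V_\delta(\beta)=\sup_{\mathbb Q\in\mathbb B_\delta(\mathbb P_n)}\mathbb E_{(x,y)\sim\mathbb Q}\big[\ell(|y-x^\top\beta|)\big]. \tag{1}
$$

Here, $\mathbb B_\delta(\mathbb P_n)$ is the $p$-Wasserstein ball of radius $\delta$ around the empirical distribution. Inputs are moved at a cost measured by a norm $\|\cdot\|$, and outputs stay fixed.

For square loss, Stefansson, Vävinggren and Ribeiro (2026) show that all orders $2\le p\le\infty$ share many properties with the square-root Lasso ($p=2$) and adversarial training ($p=\infty$). They also identify both ends of the solution path. A small radius gives the interpolator of minimum dual norm $\|\cdot\|_*$ when the design has full row rank, and a large radius gives zero.

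It is natural to ask whether the estimate shrinks steadily between these ends. Any penalized method does: raising the penalty weight can only lower the norm and raise the training error. Adversarial training does not. Take nine samples with $x_i=1$, of which eight have $y_i=1$ and one has $y_i=0$. Least squares returns $8/9$. For $p=\infty$ and $\delta=1/3$, the robust risk is proportional to

$$
8\big(|1-\beta|+|\beta|/3\big)^2+(4\beta/3)^2,
$$

which is minimized at $\beta=1$. The robust estimate fits the data worse *and* is more sensitive to its input.

**Contributions.** We find out how large this effect can be. All upper bounds are deterministic and assume nothing about the data.

- We derive a dual form of the robust risk that lets us compare the minimizers at two radii (Section 4).
- For square loss and $2<p\le\infty$, we prove that raising the radius from $\delta_1$ to $\delta_2$ multiplies the norm by at most $4\delta_2/(3\delta_2+\delta_1)\le4/3$, and that this is sharp. We also find the dependence on $n$, and the sharp factor $2$ when the order changes as well (Section 5).
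- We show that the training error can drop by a factor arbitrarily close to $n$, but by no more (Section 6).
- For general convex losses, we identify the worst-case growth of the norm with the price of anarchy of selfish routing with latency $\ell'$ (Section 7).

Section 2 discusses earlier work, Section 3 fixes notation, and Section 8 concludes. Complete proofs are in the appendix.

## 2 Related work

**DRO and regularization.** The robust risk reduces exactly to a penalized objective for square loss with $p=2$ (Blanchet et al., 2019) and for Lipschitz losses with $p=1$ (Shafieezadeh-Abadeh et al., 2019). Wu et al. (2022) characterize the losses for which either of two such closed forms holds. In these cases, the norm is monotone in the radius. Outside them, the link to regularization is an approximation for small radii (Gao et al., 2024). Our bounds hold at all radii, where no closed form is available.

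**Dependence on the radius.** Ribeiro et al. (2023) find the two ends of the path for $p=\infty$. They observe that the path often resembles that of Lasso or ridge regression, and prove an equivalence on part of it for positive outputs and centered inputs. Stefansson et al. (2026) extend the description of the two ends to all $p\ge2$. Bartl et al. (2021) compute the derivative of a DRO solution at $\delta=0$, and deduce shrinkage for $p=2$. Javanmard et al. (2020) study how the test risk varies with $\delta$ for Gaussian data. For vector outputs and $p=2$, Nietert and Kuhn (2026) show that an inflated coefficient can make DRO suboptimal in regret. We are not aware of an earlier distribution-free comparison of the least-squares DRO solutions at two arbitrary radii for any $p>2$.

**Selfish routing.** Roughgarden and Tardos (2002) prove that selfish routing with linear latencies costs at most $4/3$ times the optimum. Roughgarden (2003) finds the corresponding constant for general latencies and shows that Pigou's two-link network attains it. We borrow the formula (5) for this constant from Correa et al. (2004), together with the idea of inserting it into a variational inequality.

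## 3 Background

**Notation.** Let $I$ be uniform on $\{1,\dots,n\}$. We identify a vector in $\mathbb R^n$ with its $I$-th entry, a random variable, and write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ and $\langle Z,Z'\rangle=\mathbb E[ZZ']$. All norms over samples are thus *averages*. The vector of absolute residuals is $r(\beta)=(|y_i-x_i^\top\beta|)_{i=1}^n$. We let $1/p+1/q=1$, and use the convention $0^0=1$.

**Losses.** A loss is a function $\ell(v)=\int_0^vc(u)\,du$ on $[0,\infty)$, where $c$ is continuous, nondecreasing, and positive on $(0,\infty)$. Its conjugate is $\ell^*(a)=\sup_{v\ge0}\{av-\ell(v)\}$. Square loss is $\ell(v)=v^2/2$. We call an order $1<p\le\infty$ *admissible* if $p=\infty$ or $\ell(v)=o(v^p)$ as $v\to\infty$. For square loss, this means $p>2$.

**Robust risk.** The ball $\mathbb B_\delta(\mathbb P_n)$ consists of the laws of $(x_I+\xi,y_I)$ such that $\|\xi\|$ has $L^p$ norm at most $\delta$. The perturbation raises the absolute residual by at most $\|\xi\|\|\beta\|_*$, with equality for a suitable direction. Hence (see also Wu et al., 2022, Proposition 1)

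$$
V_\delta(\beta)=\Phi\big(r(\beta),\delta\|\beta\|_*\big),\qquad
\Phi(r,\lambda):=\sup_{U\ge0,\ \|U\|_p\le\lambda}\mathbb E\,\ell(r+U).
$$

The variable $U$ may be random given $I$, so a sample may be split. For square loss, splitting is unnecessary:

**Proposition 1** (Stefansson et al., 2026, Theorem 1 and Corollary 1). *For square loss and $2\le p\le\infty$,*

$$
V_\delta(\beta)=\tfrac12\max_{t\in\mathbb R_+^n,\ \|t\|_p\le\delta}\big\|r(\beta)+\|\beta\|_*\,t\big\|_2^2 .
$$

*For $p=2$, this equals $\frac12(\|r(\beta)\|_2+\delta\|\beta\|_*)^2$.*

**Two radii.** Throughout, $0\le\delta_1<\delta_2$, and $\widehat\beta_j$ is any minimizer of $V_{\delta_j}$. We write

$$
b_j=\|\widehat\beta_j\|_*,\quad r_j=r(\widehat\beta_j),\quad \lambda_j=\delta_jb_j,\quad w=r_1-r_2,\quad \Delta=b_2-b_1,\quad \rho=\delta_1/\delta_2 .
$$

*Remark 1.* Suppose $\widehat\beta_j$ minimizes $L(\beta)+\mu_jh(\|\beta\|_*)$, with $0\le\mu_1<\mu_2$ and $h$ strictly increasing. The two optimality inequalities give $b_2\le b_1$ and $L(\widehat\beta_1)\le L(\widehat\beta_2)$. By Proposition 1, this settles square loss with $p=2$.

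## 4 Dual form

We describe the worst-case distribution by the slope of the loss at the perturbed residuals. This extends the saddle-point formulation of Stefansson et al. (2026, Section 7) to general losses. For scalars $z,\theta\ge0$, let

$$
\Gamma(z,\theta)=\operatorname*{arg\,max}_{a\ge0}\ \{az-\ell^*(a)+\theta a^q/q\}.
$$

**Definition 1** (Dual pair). *A dual pair at $(r,\lambda)$ is a random variable $C$, jointly distributed with $I$, and a number $\theta\ge0$, such that $C\in\Gamma(r,\theta)$ almost surely and $\theta\|C\|_q^{q-1}=\lambda$. We write $A=\|C\|_q$ and $U=\theta C^{q-1}$.*

**Lemma 1.** *Let $p$ be admissible. A dual pair exists at each $(r,\lambda)\in\mathbb R_+^n\times\mathbb R_+$. Every dual pair satisfies $\|U\|_p=\lambda$ and $C\le c(r+U)$, with equality wherever $r+U>0$. Moreover, for all $(r',\lambda')\in\mathbb R_+^n\times\mathbb R_+$,*

$$
\Phi(r',\lambda')\ge\Phi(r,\lambda)+\langle C,r'-r\rangle+A(\lambda'-\lambda). \tag{2}
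$$

Thus $U$ is the worst-case increase of the residuals, and $A$ is the marginal value of the adversary's budget. Moving along the segment between the two minimizers gives the following conditions, in which neither the design nor the dimension appears.

**Lemma 2.** *Let $p$ be admissible. There are dual pairs $(C_j,\theta_j)$ at $(r_j,\lambda_j)$, on a common probability space, such that*

$$
\langle C_1,w\rangle\le\delta_1A_1\Delta,\qquad \langle C_2,w\rangle\ge\delta_2A_2\Delta. \tag{3}
$$

*The quantity $M:=(\lambda_2-\lambda_1)(A_2-A_1)-\langle C_2-C_1,w\rangle$ satisfies*

$$
0\le M\le(\delta_2-\delta_1)(b_1A_2-b_2A_1). \tag{4}
$$

## 5 Norm bounds

In this section and the next, the loss is the square loss.

### 5.1 The factor $4/3$

We first show that the robust risk has curvature at most one in the budget.

**Lemma 3.** *Let $2<p\le\infty$. The dual pair at $(r,\lambda)$ is unique, $A\ge\lambda+\|r\|_1$, and*

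$$
\Phi(r,\lambda+h)\le\Phi(r,\lambda)+Ah+h^2/2\qquad\text{for all }h\ge-\lambda .
$$

Both inequalities are equalities for $p=\infty$. For finite $p$, the adversary also reallocates the budget as it grows, which could add curvature. The lemma says that the total still does not exceed one.

**Theorem 1** (Growth of the norm). *Let $2<p\le\infty$. If $b_2>0$, then*

$$
1-\frac{b_1}{b_2}\le\frac{(\delta_2-\delta_1)\,b_2}{4\,(\delta_2b_2+\|r_2\|_1)} .
$$

*In particular,*

$$
\|\widehat\beta_2\|_*\le\frac{4\delta_2}{3\delta_2+\delta_1}\,\|\widehat\beta_1\|_*\le\frac43\,\|\widehat\beta_1\|_* .
$$

*For every such $p$ and every pair of radii, the factor $4\delta_2/(3\delta_2+\delta_1)$ cannot be reduced, even for $d=1$.*

**Consequences.** By Remark 1, for every $p>2$ there are data whose solution path cannot be produced by a norm penalty of increasing weight, whatever data-fit term $L$ is used. Also, $V_\delta(\beta)\sim\delta^2\|\beta\|_*^2/2$ as $\delta\to\infty$. Under an attack much stronger than the one used in training, the robust estimate can therefore have almost $16/9$ times the risk of least squares.

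The first inequality also explains why the effect is easy to miss. The growth is negligible whenever $\delta_2b_2$ is small compared with the mean absolute residual.

*Sketch of proof.* Lemma 3 improves $M\ge0$ to $M\ge2h(A_2-A_1)-h^2$ for $0\le h\le\lambda_2$. Comparing with (4) at $h=(\delta_2-\delta_1)b_2/2$ cancels $A_1$ and gives the bound. For sharpness, we use identical clean samples and one outlier that pulls least squares toward zero. The robust risk has a kink where the clean samples are fitted exactly, and this kink pulls the estimate back. ∎

### 5.2 Finite samples

The constant jumps from $1$ at $p=2$ to $4/3$ at every $p>2$. The order reappears in the number of samples needed to approach it. Let $R_{n,p}$ be the supremum of $b_2/b_1$ over all dimensions, norms, data sets of size $n$, radii, and minimizers with $b_2>0$.

**Theorem 2** (Finite samples). *For each $2<p\le\infty$ there is a constant $K_p$ such that, for all $n$,*

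$$
K_p^{-1}\,n^{-\frac{p-2}{3p-2}}\le\frac43-R_{n,p}\le K_p\,n^{-\frac{p-2}{3p-2}} .
$$

The exponent is $1/3$ for adversarial training and tends to zero as $p\downarrow2$.

### 5.3 Nested balls of different orders

A Wasserstein ball also grows when its order is lowered. A universal bound still holds, with a different constant.

**Theorem 3** (Nested balls). *Let $2\le p_2\le p_1\le\infty$ and $\delta_1<\delta_2$, and let $\widehat\beta_j$ minimize the robust risk of order $p_j$ and radius $\delta_j$. Then*

$$
\|\widehat\beta_2\|_*\le2\,\|\widehat\beta_1\|_* .
$$

*For $p_2=2$ and any $p_1>2$, the constant $2$ cannot be reduced.*

For example, the square-root Lasso never has more than twice the $\ell_1$ norm of an $\ell_\infty$-adversarially trained estimate with a smaller radius.

## 6 Training error

The second monotonicity property in Remark 1 concerns the fit. It does not survive up to any constant.

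**Theorem 4** (Training error). *Let $2<p\le\infty$. Then $\|r_1\|_1\le\|r_2\|_2$. Consequently, the mean squared errors satisfy*

$$
\|r_2\|_2^2\ge\frac1n\,\|r_1\|_2^2 .
$$

*For every such $p$ and every $n\ge2$, the factor $1/n$ cannot be increased, even for $d=1$.*

The reason is that for large $\lambda$, the robust risk measures the fit by the absolute error rather than the squared error. Along the path, one large residual can then be exchanged for $n$ small ones.

## 7 General losses

We now explain where $4/3$ comes from. For a loss with derivative $c$, define

$$
\gamma(\ell)=\sup_{0<u<v}\frac{u\,\big(c(v)-c(u)\big)}{v\,c(v)}\in[0,1]. \tag{5}
$$

The number $1/(1-\gamma(\ell))$ is the worst-case price of anarchy of selfish routing in networks whose latencies are $c$ or constants (Roughgarden, 2003; Correa et al., 2004). Our proofs use only the formula (5).

**Theorem 5** (Price of anarchy). *For every loss $\ell$ and every admissible order $p$,*

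$$
\big(1-\gamma(\ell)\big)\,\|\widehat\beta_2\|_*\le\|\widehat\beta_1\|_* .
$$

*If $c(v)/v^{k-1}$ is nonincreasing for some $1\le k<p$, then the constant $1-\gamma(\ell)$ cannot be increased, even for $d=1$ and $\delta_1=0$.*

The theorem gives the following sharp values, none of which depends on $p$ within the stated range.

| Loss | Orders | Supremum of $b_2/b_1$ |
|---|---|---|
| absolute | $p>1$ | $1$ |
| square, Huber | $p>2$ | $4/3$ |
| $v^3$ | $p>3$ | $\approx1.626$ |
| $v^k$, $k>1$ | $p>k$ | $\big(1-(k-1)k^{-k/(k-1)}\big)^{-1}$ |

*Sketch of proof.* Let $p=\infty$ and $v_j=r_j+\lambda_j$, so that $M=\langle C_2-C_1,v_2-v_1\rangle$. The integrand is nonnegative, and by (5) it is at least $v_2((1-\gamma)C_2-C_1)$. Since $v_2\ge(\delta_2-\delta_1)b_2$, we obtain

$$
M\ge(\delta_2-\delta_1)\,b_2\,\big((1-\gamma)A_2-A_1\big).
$$

Comparing with (4) gives the claim. For finite $p$, the two adversaries spread their budgets differently and may split samples. We then apply (5) only where $C_1/C_2\le b_1/b_2$, and use the maximality in Definition 1 elsewhere. ∎

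## 8 Conclusion

For $p>2$, the radius of Wasserstein DRO linear regression controls the norm of the estimate only up to a factor. That factor is $4/3$ for square loss, and the price of anarchy of $\ell'$ for a broad class of convex losses. The training error has no comparable guarantee.

These are worst-case results, and the examples that approach $4/3$ contain an outlier of high leverage. We have not determined the best constant under bounded leverage, or the best constant in Theorem 3 for fixed $2<p_2<p_1$.

---

# Appendix

We use two standard facts.

**(F1)** Let $J(\theta)$ be nonempty compact intervals, indexed by an interval, locally bounded and with closed graph. Then their union is an interval. Indeed, for an intermediate value $\lambda$, the sets $\{\theta:\min J(\theta)\le\lambda\}$ and $\{\theta:\max J(\theta)\ge\lambda\}$ are closed, nonempty and cover the index set, so they meet.

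**(F2)** Suppose finite convex functions on $\mathbb R$ converge pointwise to a finite function whose set of minimizers is nonempty and bounded. Then their minimizers eventually exist and approach that set. This follows from local uniform convergence (Rockafellar, 1970, Theorem 10.8).

## A Dual form: Proofs

### A.1 Proof of Lemma 1

*Existence.* For every $K>0$, admissibility gives

$$
\ell^*(a)\ge Ka^q-\ell(Ka^{q-1})=(K-o(1))a^q\qquad\text{as }a\to\infty .
$$

Also, $\ell^*$ is lower semicontinuous and nonnegative, with $\ell^*(0)=0$. Hence $\Gamma$ has nonempty compact values, is locally bounded, and has closed graph.

The number $a_0=c(1)>0$ satisfies $\ell^*(a_0)<\infty$. Comparing any $a\le a_0/2$ with $a_0$ shows that

$$
\Gamma(z,\theta)\subseteq[a_0/2,\infty)\quad\text{for all large }\theta,\text{ uniformly in }z\ge0. \tag{A.1}
$$

Let $J(\theta)$ be the set of values $\theta\|C\|_q^{q-1}$ over all $C$ with $C\in\Gamma(r,\theta)$ almost surely. Randomizing between the smallest and largest elements of $\Gamma$ shows that $J(\theta)$ is a compact interval. It inherits local boundedness and the closed graph from $\Gamma$. We have $J(0)=\{0\}$, and $\min J(\theta)\to\infty$ by (A.1). By (F1), some $J(\theta)$ contains $\lambda$.

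*The perturbation.* The identity $\|U\|_p=\theta A^{q-1}=\lambda$ is immediate. Since $a^q/q$ lies above its tangent at $C$, the value $C$ also maximizes $a(r+U)-\ell^*(a)$ over $a\ge0$. That maximum is $\ell(r+U)$, so

$$
C(r+U)-\ell^*(C)=\ell(r+U). \tag{A.2}
$$

Thus $r+U$ maximizes $Cv-\ell(v)$ over $v\ge0$. This gives $C\le c(r+U)$, with equality where $r+U>0$.

*Proof of (2).* We claim that

$$
\Phi(r,\lambda)\le\mathbb E[Cr-\ell^*(C)]+\lambda A. \tag{A.3}
$$

If $p=\infty$ or $\lambda=0$, then $U=\lambda$ and $\Phi(r,\lambda)=\mathbb E\,\ell(r+\lambda)$, so (A.3) follows from (A.2). Otherwise $\theta>0$. Young's inequality $au\le\theta a^q/q+\theta^{1-p}u^p/p$ and the maximality of $C$ give, for every $U'\ge0$,

$$
\ell(r+U')=\sup_{a\ge0}\{a(r+U')-\ell^*(a)\}\le Cr-\ell^*(C)+\theta C^q/q+\theta^{1-p}(U')^p/p .
$$

Take expectations with $\|U'\|_p\le\lambda$. Since $\theta^{1-p}\lambda^p=\theta A^q=\lambda A$, we obtain (A.3).

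Conversely, $\ell(v)\ge Cv-\ell^*(C)$ and the duality of $L^p$ and $L^q$ give

$$
\Phi(r',\lambda')\ge\mathbb E[Cr'-\ell^*(C)]+\lambda'A .
$$

Subtracting (A.3) proves (2). ∎

### A.2 Proof of Lemma 2

Let $0<\tau<1$. By convexity, the point $\widehat\beta_1+\tau(\widehat\beta_2-\widehat\beta_1)$ has residuals at most $r_1-\tau w$ and norm at most $b_1+\tau\Delta$. Since $\Phi$ is nondecreasing in each argument and $\widehat\beta_1$ is optimal,

$$
\Phi(r_1-\tau w,\lambda_1+\tau\delta_1\Delta)\ge\Phi(r_1,\lambda_1).
$$

Take a dual pair $(C_\tau,\theta_\tau)$ at the point on the left. Applying (2) with $(r',\lambda')=(r_1,\lambda_1)$ gives $\langle C_\tau,w\rangle\le\delta_1\|C_\tau\|_q\Delta$.

By (A.1), the numbers $\theta_\tau$ are bounded, so the variables $C_\tau$ are uniformly bounded. Along a subsequence $\tau\to0$, the numbers $\theta_\tau$ converge and the laws of $(I,C_\tau)$ converge weakly. As $\Gamma$ has closed graph, the limit is a dual pair at $(r_1,\lambda_1)$, and it satisfies the first inequality in (3). Exchanging the two indices gives the second. We take $C_1$ and $C_2$ conditionally independent given $I$.

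Adding the two instances of (2) between $(r_1,\lambda_1)$ and $(r_2,\lambda_2)$ gives $M\ge0$. Finally, (3) gives

$$
M\le(\delta_2b_2-\delta_1b_1)(A_2-A_1)-(\delta_2A_2-\delta_1A_1)(b_2-b_1)=(\delta_2-\delta_1)(b_1A_2-b_2A_1).\qquad∎
$$

## B Norm bounds: Proofs

### B.1 Proof of Lemma 3

For $p=\infty$, we have $C=r+\lambda$ and $\Phi=\frac12\|r+\lambda\|_2^2$, and the claims are immediate. Let $p<\infty$, and set $\kappa=q-1\in(0,1)$ and $\omega=(1-\kappa)/(1+\kappa)$.

Here $\ell^*(a)=a^2/2$ for $a\ge0$. For $\theta>0$, the set $\Gamma(z,\theta)$ therefore consists of the unique positive root of $a=z+\theta a^\kappa$. So $C=C(\theta)$ is determined by $\theta$, and

$$
C=r+\theta C^\kappa,\qquad C^{1-\kappa}\ge\theta,\qquad \dot C=\frac{C^\kappa}{1-\kappa\theta C^{\kappa-1}}>0,
$$

where the dot denotes $d/d\theta$. At $\theta=0$ we have $C=r$, which is also the limit as $\theta\downarrow0$. Hence $\lambda=\theta A^\kappa$ is an increasing bijection of $[0,\infty)$, and the dual pair is unique.

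On the interval $\{z:z^\omega\ge\theta\}$, which contains all values of $C^q$, define

$$
f_1(z)=z^{1/q}-\theta z^{\kappa/q},\qquad f_2(z)=\frac{z}{z^\omega-\kappa\theta}.
$$

Both functions are concave there. First, $f_1''(z)=-\kappa f_1(z)/(qz)^2\le0$. Second, put $N=z^\omega-\kappa\theta\ge(1-\kappa)\theta$, which increases with $z$. Then

$$
f_2'=\frac{1-\omega}{N}-\frac{\omega\kappa\theta}{N^2},\qquad
\frac{df_2'}{dN}=\frac{(1-\omega)\big((1-\kappa)\theta-N\big)}{N^3}\le0 .
$$

Jensen's inequality now gives $\|r\|_1=\mathbb Ef_1(C^q)\le f_1(A^q)=A-\lambda$, and

$$
A^\kappa\dot A=\mathbb E[C^\kappa\dot C]=\mathbb Ef_2(C^q)\le f_2(A^q)=\frac{A^{2\kappa}}{1-\kappa\theta A^{\kappa-1}} .
$$

Rearranging, $0\le\dot A\le A^\kappa+\kappa\theta A^{\kappa-1}\dot A=\dot\lambda$. Thus $A$ is a $1$-Lipschitz function of $\lambda$ on $[0,\infty)$. By (2), it is the derivative of $\Phi(r,\cdot)$, and integrating it proves the last claim. ∎

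### B.2 Proof of Theorem 1

**Upper bound.** Let $s=b_1/b_2$, $h=(\delta_2-\delta_1)b_2/2\le\lambda_2$ and $\Phi_j=\Phi(r_j,\lambda_j)$. Lemma 3 and (2) give

$$
\begin{aligned}
\Phi_2-A_2h+h^2/2&\ge\Phi(r_2,\lambda_2-h)\ge\Phi_1-\langle C_1,w\rangle+A_1(\lambda_2-\lambda_1-h),\\
\Phi_1+A_1h+h^2/2&\ge\Phi(r_1,\lambda_1+h)\ge\Phi_2+\langle C_2,w\rangle+A_2(\lambda_1-\lambda_2+h).
\end{aligned}
$$

Adding them yields $M\ge2h(A_2-A_1)-h^2$. By (4), $M\le2h(sA_2-A_1)$. Therefore

$$
1-s\le\frac{(\delta_2-\delta_1)b_2}{4A_2}. \tag{A.4}
$$

Since $A_2\ge\lambda_2+\|r_2\|_1$, this is the first inequality. It implies $1-s\le(1-\rho)/4$, which is the second.

**Sharpness.** One outlier can add a linear term to the robust risk. We state this for general losses, for later use.

**Lemma 4.** *Suppose $c(v)/v^{k-1}$ is nonincreasing for some $1\le k<p$. For all $Y,g>0$, there are data sets with $d=1$ and $n$ samples, and constants $L_n$, such that for all $\delta\ge0$ and $\beta\in\mathbb R$,*

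$$
V_\delta(\beta)-L_n\to f_\delta(\beta):=\ell(|Y-\beta|+\delta|\beta|)+g\beta\qquad\text{as }n\to\infty .
$$

*Proof.* Define $R$ by $R\,c(R)=n\log n$. Take $n-1$ samples equal to $(1,Y)$, and let $(x_n,y_n)=(gR/\log n,-R)$. Then $c(R)x_n=gn$ and $x_n=o(R)$. For large $n$ we have $c(1)R^k\ge n$, so $n^{1/p}=o(x_n)$.

For finite $p$ and $a\ge0$, the function $z\mapsto\ell(a+z^{1/p})$ is concave. Indeed, its derivative at $z=u^p$ is

$$
\frac1p\,\frac{c(a+u)}{(a+u)^{p-1}}\Big(1+\frac au\Big)^{p-1},
$$

which is nonincreasing in $u$. Put $\lambda=\delta|\beta|$. Jensen's inequality, applied conditionally on $I<n$ and on $I=n$, gives for large $n$

$$
V_\delta(\beta)\le\frac{n-1}{n}\,\ell\Big(|Y-\beta|+\lambda\big(\tfrac n{n-1}\big)^{1/p}\Big)+\frac1n\,\ell\big(R+x_n\beta+\lambda n^{1/p}\big).
$$

This also holds for $p=\infty$. The choice $U=\lambda$ gives the same expression as a lower bound, with both factors multiplying $\lambda$ replaced by one.

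The hypothesis implies $c(R+o(R))=(1+o(1))c(R)$. By the mean value theorem, the last term in both bounds is $\ell(R)/n+g\beta+o(1)$. Take $L_n=\ell(R)/n$. ∎

For $\delta<1$, the function $f_\delta$ is strictly increasing on $[Y,\infty)$, and

$$
f_\delta'(\beta)=g-(1-\delta)\,c\big(Y-(1-\delta)\beta\big)\qquad\text{for }0<\beta<Y. \tag{A.5}
$$

Return to square loss. Rescaling the inputs and the radii by a common factor does not change $b_2/b_1$, so we may assume $\delta_2=1/(2+\rho)$. Take $Y=1$ and $g$ slightly below $\delta_2(1-\delta_2)=(1+\rho)/(2+\rho)^2$. By (A.5), the unique minimizer of $f_{\delta_2}$ is $1$. Since $1-\delta_1=2/(2+\rho)$, the unique minimizer of $f_{\delta_1}$ is

$$
\frac1{1-\delta_1}-\frac g{(1-\delta_1)^2}\ \longrightarrow\ \frac{2+\rho}2-\frac{1+\rho}4=\frac{3+\rho}4\qquad\text{as }g\uparrow\delta_2(1-\delta_2).
$$

Lemma 4 and (F2) complete the proof. ∎

### B.3 Proof of Theorem 2

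Note that $(p-2)/(3p-2)=(2-q)/(2+q)$. Implied constants depend only on $p$.

**Upper bound on $R_{n,p}$.** Write $b_1/b_2=3/4+\epsilon$, where $\epsilon\ge0$ by Theorem 1. It suffices to show $\epsilon\gtrsim n^{-(2-q)/(2+q)}$ when $\epsilon$ is below a small constant.

Rescale the outputs so that $\lambda_2=1$. Then $A_2\ge1$, and (A.4) reads $1/4-\epsilon\le(1-\rho)/(4A_2)$. So $\rho\le4\epsilon$ and $A_2=1+O(\epsilon)$. By (4), $A_1\le A_2$. Hence (3) gives

$$
\langle C_1,w\rangle\le O(\epsilon),\qquad\langle C_2,w\rangle\ge1/4-\epsilon .
$$

Since $C_j=r_j+U_j$, subtracting yields

$$
\tfrac14-O(\epsilon)\le\langle U_2-U_1-w,w\rangle=\tfrac14\|U_2-U_1\|_2^2-\big\|w-\tfrac12(U_2-U_1)\big\|_2^2 .
$$

Here $\|U_1\|_2\le\lambda_1\le4\epsilon$ and $\|U_2\|_2\le1$. It follows that $\|U_2\|_2=1-O(\epsilon)$, and that $\zeta:=w-U_2/2$ satisfies $\|\zeta\|_2=O(\sqrt\epsilon)$. Using $\langle r_2,U_2\rangle\ge0$ and $C_1=r_2+w+U_1$, we get

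$$
\langle r_2,\zeta\rangle\le\langle r_2,w\rangle=\langle C_1,w\rangle-\|w\|_2^2-\langle U_1,w\rangle\le-\tfrac14+O(\sqrt\epsilon)\le-\tfrac15 .
$$

On the other hand, $r_2$ is small in $L^q$. We have $\theta_2=A_2^{1-q}=1-O(\epsilon)$. Since $C_2^{2-q}\ge\theta_2$, also $U_2\ge\theta_2^{1/(2-q)}=1-O(\epsilon)$ pointwise. As $C_2^q\ge r_2^q+U_2^q$, it follows that $\|r_2\|_q^q\le A_2^q-\mathbb EU_2^q=O(\epsilon)$. Therefore

$$
\tfrac15\le\|r_2\|_2\|\zeta\|_2\le n^{1/q-1/2}\|r_2\|_q\|\zeta\|_2=O\big(n^{1/q-1/2}\epsilon^{1/q+1/2}\big),
$$

which is the claim.

**Lower bound on $R_{n,p}$.** It suffices to treat large $n$. Let $\epsilon=n^{-(2-q)/(2+q)}$ and $Z=n^{2/(2+q)}$, so that $Z^q/n=n/Z^2=\epsilon$. Put $C=(\frac12,\dots,\frac12,Z)$, $\theta=2^{q-2}$ and $\delta_1=0$, and define

$$
A=\|C\|_q=\tfrac12+O(\epsilon),\qquad\delta_2=\theta A^{q-1}=\tfrac12+O(\epsilon),\qquad g=\tfrac{n-1}{2n}-\delta_2A-\epsilon=\tfrac14+O(\epsilon).
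$$

Take $n-1$ samples equal to $(1,1)$, and let $x_n=ng/Z$ and $y_n=x_n-Z+\theta Z^{q-1}$. Then $C=r(1)+\theta C^{q-1}$, so $(C,\theta)$ is the dual pair at $(r(1),\delta_2)$.

For $\beta<1$, we have $r(\beta)-r(1)\ge(1-\beta)(1,\dots,1,-x_n)$ entrywise, and (2) gives

$$
V_{\delta_2}(\beta)-V_{\delta_2}(1)\ge(1-\beta)\big(\tfrac{n-1}{2n}-g-\delta_2A\big)=(1-\beta)\epsilon>0 .
$$

For $\beta>1$, the norm and all residuals are larger than at $\beta=1$. Hence $\widehat\beta_2=1$.

Finally, $x_n^2/n=g^2\epsilon$ and $x_ny_n/n=-g+O(\epsilon)$. Least squares therefore gives

$$
\widehat\beta_1=\frac{n-1+x_ny_n}{n-1+x_n^2}=\frac34+O(\epsilon).\qquad∎
$$

### B.4 Proof of Theorem 3

**Upper bound.** Assume $\Delta>0$. Let $T_j=\{t\in\mathbb R^n_+:\|t\|_{p_j}\le\delta_j\}$, so that $T_1\subseteq T_2$. By Proposition 1 and the first step of Appendix A.2, the function

$$
\tau\mapsto\max_{t\in T_1}\|r_1-\tau w+(b_1+\tau\Delta)t\|_2^2
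$$

is minimized over $[0,1]$ at $\tau=0$. By Danskin's theorem (Danskin, 1967), its right derivative at zero is the largest of the derivatives over the maximizing $t$. The same applies with the two indices exchanged. Thus there are maximizers $t_j$ of $\|r_j+b_jt\|_2$ over $T_j$ such that, with $C_j=r_j+b_jt_j$,

$$
\langle C_1,w-\Delta t_1\rangle\le0\le\langle C_2,w-\Delta t_2\rangle .
$$

Put $z=t_2-t_1$ and $\zeta=w-\Delta t_2$. Then $C_1=C_2+\zeta-b_1z$ and $w-\Delta t_1=\zeta+\Delta z$. Subtracting the two inequalities and using $\langle a,a'\rangle\ge-\frac14\|a-a'\|_2^2$ gives

$$
0\ge\Delta\langle C_2,z\rangle+\langle\zeta-b_1z,\zeta+\Delta z\rangle\ge\Delta\langle C_2,z\rangle-\tfrac14b_2^2\|z\|_2^2 .
$$

Since $t_1\in T_2$, the maximality of $t_2$ gives $\|C_2-b_2z\|_2\le\|C_2\|_2$, that is, $\langle C_2,z\rangle\ge\frac12b_2\|z\|_2^2$. Also, $b_2>0$ forces $\|t_2\|_{p_2}=\delta_2>\|t_1\|_{p_2}$, so $z\ne0$. Hence $\Delta\le b_2/2$, which is the claim.

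**Sharpness.** Take one sample $(\sqrt n,\sqrt n)$ and $n-1$ samples $(0,0)$. For $p_2=2$, we have $2V_{\delta_2}(\beta)=(|1-\beta|+\delta_2|\beta|)^2$, so $\widehat\beta_2=1$ whenever $\delta_2<1$. For $p_1>2$ with conjugate exponent $q_1<2$, Proposition 1 and Hölder's inequality give

$$
0\le2V_{\delta_1}(\beta)-(1-\beta)^2-\delta_1^2\beta^2\le2\delta_1|\beta||1-\beta|\,n^{1/2-1/q_1}\to0 .
$$

By (F2), $\widehat\beta_1\to1/(1+\delta_1^2)$. Now let $\delta_1<\delta_2<1$ tend to $1$. ∎

## C Training error: Proof of Theorem 4

**The bound.** By Proposition 1,

$$
e(r,\lambda):=\sqrt{2\Phi(r,\lambda)}-\lambda=\max_{t\ge0,\ \|t\|_p\le1}\|r+\lambda t\|_2-\lambda .
$$

This function is convex in $\lambda$. It is nonincreasing in $\lambda$, since $\|t\|_2\le1$. We have $e(r,0)=\|r\|_2$, and taking $t$ to be the all-ones vector gives $e(r,\lambda)\ge\|r\|_1$.

The optimality of $\widehat\beta_1$ and of $\widehat\beta_2$ gives, respectively,

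$$
e(r_1,\lambda_1)\le e(r_2,\rho\lambda_2)+\delta_1\Delta,\qquad
e(r_2,\lambda_2)+\delta_2\Delta\le e(r_1,\delta_2b_1)\le e(r_1,\lambda_1).
$$

Add $\rho$ times the second inequality to the first. By convexity,

$$
(1-\rho)\,e(r_1,\lambda_1)\le e(r_2,\rho\lambda_2)-\rho\,e(r_2,\lambda_2)\le(1-\rho)\,e(r_2,0).
$$

Hence $\|r_1\|_1\le\|r_2\|_2$. The second claim follows from $\|r_1\|_2\le\sqrt n\,\|r_1\|_1$.

**Sharpness.** We first show that $e(r,\lambda)\to\|r\|_1$ as $\lambda\to\infty$. A maximizer $t_\lambda$ satisfies $\lambda\le\|r\|_2+\lambda\|t_\lambda\|_2$, so $\|t_\lambda\|_2\to1$. Since $\|t_\lambda\|_p\le1$ and $p>2$, this forces $t_\lambda$ to converge to the all-ones vector. The limit now follows from $2\Phi(r,\lambda)\le\|r\|_2^2+2\lambda\langle r,t_\lambda\rangle+\lambda^2$.

Let $m=n-1$ and $\tau,B>0$. Take the inputs $x=(-m,1+\tau,\dots,1+\tau)$ and the outputs $y=Bx+(m,0,\dots,0)$. At $\beta=B+z$, the first residual is $m|1+z|$ and the others are $(1+\tau)|z|$. For fixed $\delta>0$ and $B\to\infty$,

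$$
\sqrt{2V_\delta(B+z)}-\delta B\ \to\ \frac mn\big(|1+z|+(1+\tau)|z|\big)+\delta z .
$$

The limit is uniquely minimized at $z=0$ for $\delta_1=\tau m/(2n)$, and at $z=-1$ for $\delta'=(1+\tau)m/n$. By (F2), the minimizers at these two radii lie on opposite sides of $z_0=-m/n$ once $B$ is large.

The map $\delta\mapsto\arg\min V_\delta$ satisfies the hypotheses of (F1) on $[\delta_1,\delta']$, because $V_\delta(\beta)$ is jointly continuous, convex in $\beta$, and at least $\delta_1^2\beta^2/2$. So $B+z_0$ is a minimizer at some $\delta_2\in(\delta_1,\delta')$. There, $\|r_2\|_2^2\le(1+\tau)^2m^2/n^2$, whereas $\|r_1\|_2^2\to m^2/n$ as $B\to\infty$. Letting $\tau\to0$ completes the proof. ∎

## D General losses: Proof of Theorem 5

### D.1 Upper bound

Write $\gamma=\gamma(\ell)$. Suppose, for a contradiction, that $b_2>0$ and that $s=b_1/b_2$ satisfies $\eta:=1-s>\gamma$.

Take the dual pairs of Lemma 2. Since $\lambda_2>0$, we have $\theta_2>0$, and $A_2>0$ by Lemma 1. By (4), $A_1\le sA_2$. By (3),

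$$
D:=\langle C_2-C_1,w\rangle\ge(\delta_2A_2-\delta_1A_1)\Delta>0. \tag{A.6}
$$

**Step 1: Two pointwise inequalities.** Compare $C_1$ with $C_2$ in each of the maximization problems defining $\Gamma(r_1,\theta_1)$ and $\Gamma(r_2,\theta_2)$. Adding the two comparisons gives

$$
(C_2-C_1)w\le(\theta_2-\theta_1)(C_2^q-C_1^q)/q. \tag{A.7}
$$

Next, let $v_j=r_j+U_j$ and consider the event $C_1<C_2$. On it, $U_2>0$, so $v_2>0$ and $C_2=c(v_2)$. Either $v_1=0$ or $C_1=c(v_1)$. In both cases $v_1<v_2$, and $(C_2-C_1)v_1\le\gamma C_2v_2$ by (5). Moreover,

$$
w+U_1=v_1-r_2\le v_1-r_2v_1/v_2=U_2v_1/v_2 .
$$

Multiplying by $C_2-C_1$ gives

$$
(C_2-C_1)w\le\gamma\theta_2C_2^q-\theta_1(C_2-C_1)C_1^{q-1}\qquad\text{on }\{C_1<C_2\}. \tag{A.8}
$$

If $s=0$, then $C_1=0$, and (A.8) gives $D\le\gamma\lambda_2A_2$. This contradicts (A.6), which reads $D\ge\lambda_2A_2$, because $\gamma<\eta=1$. So assume $s>0$.

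**Step 2: A common majorant.** For $a_1,a_2\ge0$, define

$$
G(a_1,a_2)=\eta\Big(\theta_2a_2^q-\frac{\theta_1}{s}a_1^q\Big),\qquad
H(a_1,a_2)=\frac{(\theta_2-\theta_1)(a_2^q-a_1^q)}q-G(a_1,a_2).
$$

Since $\theta_jA_j^q=\lambda_jA_j$, inequality (A.6) says that

$$
D\ge G(A_1,A_2)=\mathbb E\,G(C_1,C_2). \tag{A.9}
$$

Taking expectations in (A.7) therefore gives $H(A_1,A_2)\ge0$. It also gives $\theta_2>\theta_1$, because $D>0$ and $A_2>A_1$.

We claim that $H(a_1,a_2)\le0$ whenever $a_1\ge sa_2$. Write $H(a_1,a_2)=\mu a_2^q-\nu a_1^q$. It suffices to show that $H(s,1)\le0$ and $\nu>0$. Since $(1-s^q)/q\le\eta$ and $s^{q-1}\le1$,

$$
H(s,1)=(\theta_2-\theta_1)\frac{1-s^q}{q}-\eta\,(\theta_2-\theta_1s^{q-1})\le0,
$$

and the inequality is strict if $q>1$.

If $q>1$, then $H(A_1/A_2,1)\ge0>H(s,1)$ with $A_1/A_2\le s$, so $\nu>0$. If $q=1$, then $\theta_j=\lambda_j$ and $\nu=\theta_2-\theta_1/s=(\delta_2-\delta_1)b_2>0$. This proves the claim.

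**Step 3: The contradiction.** Let $\mathcal E=\{C_2>0,\ C_1\le sC_2\}$. This event has positive probability, since otherwise $A_1>sA_2$.

Outside $\mathcal E$ we have $C_1\ge sC_2$, so (A.7) and the claim give $(C_2-C_1)w\le G(C_1,C_2)$.

On $\mathcal E$ we have $C_1<C_2$ and $C_2-C_1\ge\eta C_1/s$. So (A.8) and $\gamma<\eta$ give $(C_2-C_1)w<G(C_1,C_2)$.

Hence $D<\mathbb E\,G(C_1,C_2)$, which contradicts (A.9). ∎

### D.2 Sharpness

If $\gamma=0$, the single sample $(1,1)$ with $\delta_2<1$ gives $b_1=b_2=1$. Otherwise, fix $0<u<v$ with $c(u)<c(v)$, and choose

$$
0<\delta<1-\frac{c(u)}{c(v)},\qquad Y=\frac v\delta,\qquad c(u)<g<(1-\delta)\,c(v).
$$

By (A.5), the left derivative of $f_\delta$ at $Y$ is $g-(1-\delta)c(v)<0$, so $Y$ is the unique minimizer of $f_\delta$. Also $f_0'(Y-v)<0<f_0'(Y-u)$, so all minimizers of $f_0$ lie in $(Y-v,Y-u)\subset(0,Y)$.

Apply Lemma 4 and (F2) with $\delta_1=0$ and $\delta_2=\delta$. We obtain

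$$
\limsup_{n\to\infty}\frac{b_1}{b_2}\le\frac{Y-u}{Y}=1-\frac{\delta u}{v}.
$$

Let $\delta\uparrow1-c(u)/c(v)$, and take the infimum over $u$ and $v$. By (5), the right-hand side then tends to $1-\gamma$. ∎
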